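# On the memory needed for stable one-pass polynomial evaluation in the standard rounding model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horner's rule and its divide-and-conquer modification PEMA, due to Smoktunowicz and Wróbel, can read the coefficients of a polynomial of degree $N$ once and in order. If $2p+1$ numbers are kept between coefficients, the backward error bound of PEMA grows like $N^{1/(p+1)}$. We study how far this can be improved by branch-free one-pass algorithms. We use the standard model, where each operation has its own arbitrary relative error of size at most $\epsilon$, with $\epsilon$ sufficiently small in terms of $N$. Both the coefficients and the argument may be perturbed. For every fixed $p\ge1$, the same memory suffices for a backward error bound independent of $N$. The least cost of guaranteeing such a bound for all nonzero arguments is of exact order $N\log^{(p)}N$, where $\log^{(p)}$ is the $p$-fold logarithm. At linear cost, the least memory is $(2+o(1))\log^*N$. The lower bounds do not apply to algorithms that rely on error-free transformations.

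*AMS subject classification:* 65G50, 65Y20, 68Q17.

## 1 Introduction

This paper asks how much memory is needed to evaluate accurately a polynomial

$$w(z)=\sum_{n=0}^N a_nz^n \tag{1}$$

whose coefficients arrive one at a time. The data belong to $\mathbb K=\mathbb R$ or $\mathbb C$, and $N\ge2$. About the arithmetic we assume only that

$$fl(x\circ y)=(x\circ y)(1+\delta),\qquad \delta\in\mathbb K,\quad|\delta|\le\epsilon,\quad \circ\in\{+,-,\times,/\}. \tag{2}$$

Each executed operation has its own $\delta$, and there is no overflow or underflow. In complex floating-point arithmetic, $\epsilon$ is a small multiple of the machine precision [4].

Following [10], we measure accuracy by the constants $A_N,Z_N$ in a representation of the computed value,

$$\tilde w(z)=\sum_{n=0}^N a_n(1+\mu_n)\,[z(1+\beta)]^n,\qquad |\mu_n|\le A_N\epsilon,\quad|\beta|\le Z_N\epsilon. \tag{3}$$

Horner's rule has $A_N=O(N)$ [12], and Goertzel's algorithm has $A_N=O(N^2)$ [3, 10], both with $Z_N=0$. The algorithm PEMA of Smoktunowicz and Wróbel [10] has $Z_N=O(1)$. With Horner's rule on each of $p+1$ levels, it keeps $2p+1$ numbers and gives $A_N=O(pN^{1/(p+1)})$. With memory of order $\log N$ it reaches $A_N=O(\log N)$. The related on-line recurrences for sines and cosines with logarithmic error growth also keep a table of logarithmic size (cf. [1], [6], [11]).

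All logarithms written $\log$ are binary. We write $\log^{(p)}$ for the $p$-fold logarithm and $\log^*N$ for the least $p$ with $\log^{(p)}N\le1$.

In section 3 we show that, for $1\le p\le\log^*N$, memory $2p+1$ suffices for

$$A_N=50,\qquad Z_N=2,\qquad\text{at most }(4\log^{(p)}N+26)N\text{ operations}.$$

This holds for $z\neq0$ and $N\epsilon\le10^{-5}$; for $p=1$ we need $N^3\epsilon\le10^{-5}$ (Theorem 1). With one more stored number, $26N$ operations give $A_N\le50+5\log^{(p)}N$.

Our main result is the matching lower bound of section 4. Suppose that a branch-free one-pass algorithm has memory $2p+1$, uses at most $CN$ multiplications and divisions, and satisfies (3) to first order in $\epsilon$ for all data on which it is defined. Then, for $C,A_N\ge1$ and any $Z_N$,

$$C\,A_N^{\,2p+3}\ \ge\ 2^{-13(2p+3)^2}\log^{(p)}N$$

(Theorem 2). For fixed $p$ and bounded $A_N$, the cost $N\log^{(p)}N$ is therefore optimal. In particular, constant memory, linear cost and bounded $A_N$ cannot be had together. The last two require memory $(2+o(1))\log^*N$, and this much is enough.

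The lower bound concerns what can be guaranteed from (2). The compensated Horner scheme [8] has constant memory, linear cost, and bounded $A_N$ when $N^2\epsilon$ is small. It recovers the rounding error of each product exactly, using finer properties of floating-point arithmetic. Theorem 2 shows that no branch-free algorithm can match it on the strength of (2) alone.

Lower bounds on cost that come from a stability requirement go back to Miller [9]. Demmel, Dumitriu and Holtz [2] study which polynomials can be evaluated accurately in the model (2), and like them we pass to dominant terms. We know of no earlier lower bound on memory for the present problem. Our algorithm takes from [10] the idea of absorbing the errors of repeated powering into $z$. It also uses Kahan's summation [7], Newton's iteration for roots, and the damping of errors by halving that underlies Hyers' theorem [5].

## 2 One-pass evaluation schemes

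A *one-pass algorithm* for degree $N$ is a straight-line program, independent of $\epsilon$, with the following properties.

- It reads $a_N,a_{N-1},\dots,a_0$ in this order, once each.
- Its other instructions are the four arithmetic operations. Their operands are $z$, arbitrary constants from $\mathbb K$, and numbers read or computed earlier.
- In exact arithmetic no divisor vanishes identically, and the result is $w(z)$.

Its *cost* is the number of arithmetic operations. It has *memory* $M$ if, for every read instruction, at most $M$ of the numbers read or computed before that instruction are used after it. We do not count $z$, constants, loop indices, or scratch space between two reads. The algorithms of section 3 need only a fixed number of scratch variables.

Horner's rule has memory 1. For $N=s^{p+1}$, PEMA evaluates blocks of $s$ coefficients at $z$, treats the results as coefficients of a polynomial in $z^s$, and repeats. When run in one pass with Horner's rule, it keeps the powers $z^s,\dots,z^{s^p}$ and one partial result on each of its $p+1$ levels. Its memory is thus $2p+1$.

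We call an algorithm *$(A,Z)$-stable* if, for all data at which its exact run does not divide by zero,

$$|\tilde w(z)-w(z)|\le\epsilon\Big(A\sum_{n=0}^N|a_nz^n|+Z\,|zw'(z)|\Big)+o(\epsilon)\qquad(\epsilon\to0) \tag{4}$$

for all rounding errors allowed by (2). The remainder may depend on the data and on the algorithm. By Taylor's formula, (3) implies (4) with $A=A_N$ and $Z=Z_N$, even if terms $O(\epsilon^2)$ are added to the bounds in (3).

## 3 A new one-pass algorithm

For $z\ne0$ we write $w(z)=z^N\sum_{i=0}^N a_{N-i}/z^i$. The task is to produce the successive powers $z^i$ without letting their errors drift. We keep a few reference powers and correct each against the next, which changes much less often.

Let $1\le p\le\log^*N$, let $b=\lfloor\log^{(p)}N\rfloor+1$, and let $L$ be the least power of two greater than $N$. Starting from $L_0=1$ and $s_{-1}=b$, put

$$s_j=\min(2^{s_{j-1}},L/L_j),\qquad L_{j+1}=s_jL_j\qquad(j=0,1,\dots),$$

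and stop when $L_q=L$. The numbers $s_0,\dots,s_{q-1}$ are powers of two between $2$ and $2N$. As long as the minimum equals its first argument, we have $s_j>\log^{(p-1-j)}N$. Hence $q\le p$.

Put $k_0=1$ and $k_j=2$ for $j\ge1$, and let $Q_0=1$, $Q_{j+1}=k_jQ_j$. Expand the index $i\le N$ as

$$i=\sum_{j=0}^{q-1}m_jL_j,\qquad0\le m_j<s_j.$$

At step $i$ the algorithm works with

$$z_j=z^{Q_jL_j},\qquad u_j=z^{Q_jL_j\lfloor i/L_j\rfloor}\qquad(0\le j\le q).$$

Thus $z_0=z$, $u_0=z^i$ and $u_q=1$. Moreover,

$$\big(u_j^{k_j}/u_{j+1}\big)^{s_j}=z_{j+1}^{m_j}\qquad(0\le j<q). \tag{5}$$

An approximation $v$ to $u_j$ is improved by one Newton step for (5).

**Algorithm 1 (the correction $\mathcal N_j(v)$)**

1. $t:=v^{k_j}/u_{j+1}$.
2. For each of the $\log s_j$ binary digits of $m_j$, highest first and including leading zeros, set $t:=t^2$; if the digit is 1, then also set $t:=t/z_{j+1}$.
3. Return $v\cdot\big((H+1-t)/H\big)$, where $H=k_js_j$.

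In exact arithmetic, $v=u_j$ gives $t=1$ by (5), and the correction returns $v$.

**Algorithm 2 (variants I and II)**

1. Compute $z_{j+1}:=z_j^{k_js_j}$ for $j=0,\dots,q-1$ by repeated squaring. Set all $u_j:=1$. Read $a_N$, and set $\sigma:=a_N$, $\kappa:=0$.
2. For $i=1,\dots,N$:
   - Read $a_{N-i}$.
   - For $j=q-1,\dots,1$: if $L_j$ divides $i$, set $u_j:=\mathcal N_j(u_jz_j)$.
   - *Variant I.* Set $u_0:=\mathcal N_0(u_1z^{m_0})$, computing $z^{m_0}$ by binary powering.
   - *Variant II.* Set $u_0:=u_0z$. If $b$ divides $i$, set $u_0:=\mathcal N_0(u_0)$.
   - Set $c_i:=a_{N-i}/u_0$, $\ y:=c_i+\kappa$, $\ \sigma':=\sigma+y$, $\ \kappa:=(\sigma-\sigma')+y$, $\ \sigma:=\sigma'$.
3. Return $u_0(\sigma+\kappa)$.

All conditions depend only on indices, so both variants are straight-line programs.

### 3.1 Memory and total cost

Variant I carries $z_1,\dots,z_q$, $u_1,\dots,u_{q-1}$, $\sigma$ and $\kappa$ across a read. These are $2q+1\le2p+1$ numbers. Variant II also carries $u_0$.

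The initial squarings cost $\log(Q_qL)\le2\log L\le2N$. A call of $\mathcal N_j$ costs at most $2\log s_j+5\le2s_{j-1}+5$. For $j\ge1$, level $j$ is updated at most $N/L_j$ times, each time at cost at most $2s_{j-1}+6\le5s_{j-1}$. Together these levels cost at most $\sum_{j\ge1}5N/L_{j-1}\le10N$.

Level 0 costs at most $(4b+4)N$ in variant I, and at most $N+(2b+5)N/b\le8N$ in variant II. There are $5N+2\le6N$ other operations. The total cost is therefore at most

$$(4\log^{(p)}N+26)N\quad\text{(variant I)},\qquad 26N\quad\text{(variant II)}. \tag{6}$$

### 3.2 Error analysis

Put $\nu=-\ln(1-\epsilon)$. Every factor $1+\delta$ in (2) has the form $e^\eta$ with $\eta\in\mathbb K$ and $|\eta|\le\nu$. Let $e^{\eta_1},e^{\eta_2},\dots$ be the factors of the successive squarings in step 1 of Algorithm 2, and define

$$\zeta=z\exp\Big(\sum_l2^{-l}\eta_l\Big)=z(1+\beta),\qquad|\beta|\le e^\nu-1=\frac{\epsilon}{1-\epsilon}. \tag{7}$$

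We say that a computed number with exact value $z^n$ has *error at most $E$* if it equals $\zeta^ne^\eta$ with $|\eta|\le E\nu$. A multiplication or division adds the error bounds of its operands and contributes 1 more.

The result of the $l$th squaring is $\zeta^{2^l}\exp(-\sum_{l'>l}2^{l-l'}\eta_{l'})$. Hence every $z_j$, including $z_0=z$, has error at most 1.

**Lemma 1.** *Let the approximation $v$ to $u_j$ have error at most $D$, and let $u_{j+1}$ have error at most $E$. If*

$$k_js_j(D+E+4)^2\nu\le\tfrac12, \tag{8}$$

*then the computed $\mathcal N_j(v)$ has error at most $(E+3)/k_j+9/2$.*

*Proof.* Write $k=k_j$, $s=s_j$, $H=ks$ and $v=\zeta^ne^\eta$. After step 1 of Algorithm 1, the logarithmic error of $t$ differs from $k\eta$ by at most $(E+k)\nu$. Each round of step 2 doubles the logarithmic error and then changes it by at most $3\nu$. By (5), the final value is $t=e^\xi$, where

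$$\xi=H\eta+\rho,\qquad|\rho|\le s(E+k+3)\nu.$$

In particular, (8) gives $|\xi|\le H(D+E+4)\nu\le1/8$.

Put $x=(e^\xi-1)/H$. Since $H\ge2$, we have

$$|x-\xi/H|\le0.6|\xi|^2/H,\qquad|\ln(1-x)+x|\le0.6|x|^2\le0.4|\xi|^2/H.$$

Thus $(H+1-t)/H=1-x=e^{-\xi/H+\rho'}$, where $|\rho'|\le|\xi|^2/H\le\nu/2$ by (8). Multiplication by this factor cancels $\eta$. Including the three roundings of step 3, the remaining logarithmic error is at most $|\rho|/H+\nu/2+3\nu$. ∎

The next lemma is the known bound for Kahan's summation (cf. [4, section 4.3]). We include a proof to show that it needs only (2), also over $\mathbb C$.

**Lemma 2.** *Let $N\epsilon\le10^{-5}$, and let $c_0=a_N,c_1,\dots,c_N$ be the computed terms. At the end of the loop, $\sigma+\kappa=\sum_ic_i(1+\theta_i)$ with $|\theta_i|\le3\epsilon$.*

*Proof.* Put $\Gamma=\sum_i|c_i|$. We show by induction that $|\kappa|\le3\epsilon\Gamma$ and that $\sigma+\kappa$ is within $3\epsilon\Gamma$ of the exact partial sum. One step with term $c$ gives

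$$y=(c+\kappa)(1+\delta_1),\qquad\sigma'=\sigma+y+\rho,\qquad\kappa'=-\big(\rho+\delta_3(y+\rho)\big)(1+\delta_4),$$

where $\rho=\delta_2(\sigma+y)$. The induction hypothesis yields $|y|\le|c|+4.01\epsilon\Gamma$ and $|\rho|\le1.01\epsilon\Gamma$. Hence $|\kappa'|\le3\epsilon\Gamma$, and

$$|\sigma'+\kappa'-\sigma-\kappa-c|=|\delta_1(c+\kappa)-\delta_3(1+\delta_4)(y+\rho)-\delta_4\rho|\le2\epsilon|c|+11\epsilon^2\Gamma.$$

These increments sum to at most $(2+11N\epsilon)\epsilon\Gamma\le3\epsilon\Gamma$, which completes the induction. Finally, distribute the total error among the terms in proportion to $|c_i|$. ∎

**Theorem 1.** *Let $1\le p\le\log^*N$ and $z\ne0$. Assume (2), with $N\epsilon\le10^{-5}$ if $p\ge2$ and $N^3\epsilon\le10^{-5}$ if $p=1$. Then Algorithm 2 has cost at most (6) and satisfies (3) with $Z_N=2$. Moreover:*

- *variant I has memory $2p+1$ and $A_N=50$;*
- *variant II has memory $2p+2$ and $A_N=50+5\log^{(p)}N$.*

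*Proof.* We first show, by induction over the updates, that every $u_j$ with $j\ge1$ has error at most 12. The product $u_jz_j$ then has error at most 14. Condition (8) holds with $D=14$ and $E=12$, because its left side is at most $3600N\nu$. Lemma 1 gives the new bound $15/2+9/2=12$.

On level 0, Lemma 1 gives error at most $15+9/2<20$ after each correction, provided that (8) holds. In variant I, binary powering gives $z^m$ with error at most $2m-1$ for $m\ge1$, so we may take $D=12+2m_0$. In variant II, each multiplication by $z$ adds at most 2, so we may take $D=20+2b$.

In both cases $D+16\le20\cdot2^b$, so the left side of (8) is at most $400\cdot8^b\nu$. Now $8^b\le8N^3$ if $p=1$, and $8^b\le8(\log N)^3\le40N$ if $p\ge2$. Thus (8) holds.

Whenever $u_0$ is used in a term or in the result, its error is therefore at most $E_0$, where $E_0=20$ in variant I and $E_0=20+2\log^{(p)}N$ in variant II. By Lemma 2,

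$$\tilde w(z)=\sum_{n=0}^Na_n\zeta^n(1+\theta_{N-n})e^{\xi_n},\qquad|\xi_n|\le(2E_0+3)\nu.$$

Since $(2E_0+6)\nu<10^{-3}$, this is (3) with $|\mu_n|\le1.01(2E_0+6)\epsilon$. The bound for $\beta$ follows from (7). ∎

## 4 The lower bound

We first turn an arbitrary stable algorithm into a system of linear forms, which records how the errors of its products are related.

A *chain* of length $N$ and width $r$ consists of the following data.

1. Finite sets of variables $X_0,\dots,X_{N+1}$, such that the sets containing any given variable are consecutive. The sets $P_i=X_i\cap X_{i+1}$, $0\le i\le N$, have at most $r$ elements.
2. A variable $\omega$ that lies in every $P_i$, and variables $y_i\in P_i$.
3. For each $i$, a list of *tests of step $i$*. A test is a linear form in the variables of $X_i$, with integer coefficients whose absolute values sum to at most 3. For $1\le i\le N$ the list includes $y_i-y_{i-1}-\omega$.
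4. Two assignments $d,d'$ of real values to the variables, on which all tests vanish, such that $d(\omega)=1$, $d'(\omega)=0$ and $d'(y_0)=1$.

It follows that $d(y_i)=d(y_0)+i$ and $d'(y_i)=1$.

The *defect* of a real assignment $h$ is the largest absolute value of a test at $h$. The chain is *$B$-rigid* if

$$\max_i|h(y_i)|\le B\cdot\operatorname{defect}(h)$$

for every $h$ that vanishes on $X_0\cup X_{N+1}$.

**Lemma 3.** *An $(A,Z)$-stable one-pass algorithm with memory $M$ and at most $CN$ multiplications and divisions yields a $2A$-rigid chain of length $N$ and width $M+2$, with at most $(C+1)N$ tests.*

*Proof.* **The chain.** Let $F$ be the countable field generated by the constants of the algorithm. Choose $x_0,\dots,x_N\in\mathbb K$ algebraically independent over $F$. Run the algorithm exactly on

$$a_n=x_n\tau z^{-n},$$

where $\tau$ and $z$ are indeterminates. These data are algebraically independent over $F$, so no divisor is zero. All intermediate results lie in $\mathbb K(\tau,z)$, and the output is $w=\tau\sum_nx_n$.

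Order monomials lexicographically, with $\tau$ first. For a nonzero rational function $f$, let $\deg f\in\mathbb Z^2$ be the exponent of the leading monomial of its numerator minus that of its denominator. A function of negative degree tends to zero in the iterated limit

$$\lim:=\lim_{z\to+\infty}\ \lim_{\tau\to+\infty}.$$

For a finite-dimensional $\mathbb K$-space $V$ of rational functions, let $\deg V$ be the set of degrees of its nonzero elements. Eliminating leading terms gives a basis with distinct degrees, so $|\deg V|=\dim V$.

Number the reads $0,\dots,N$. Let $V_i$ be spanned by $1$, $z$, $a_{N-i}$ and the numbers carried across read $i$. Put $V_{-1}=V_{N+1}=\operatorname{span}(1,z)$. Step $i$ consists of the operations between reads $i-1$ and $i$; step 0 precedes all reads and step $N+1$ follows them. Let $W_i$ be spanned by $V_{i-1}$, $V_i$ and the results of step $i$.

The set $X_i$ has one variable for each nonzero element of $\deg W_i$. Variables of $X_i$ and $X_{i+1}$ with the same degree are identified exactly when that degree lies in $\deg V_i$. Hence $|P_i|=\dim V_i-1\le M+2$.

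For nonzero $f\in W_i$, let $[f]$ be the variable of $X_i$ with degree $\deg f$. If $\deg f=(0,0)$, let $[f]$ be the zero form. Put $\omega=[z]$ and $y_i=[a_{N-i}]$. A nonzero product $f=f_1f_2$ gives the test $[f]-[f_1]-[f_2]$, and a nonzero quotient $f=f_1/f_2$ gives $[f]-[f_1]+[f_2]$. Add the $N$ tests $y_i-y_{i-1}-\omega$. The two coordinates of the degree provide $d'$ and $d$.

This chain does not depend on the choice of $x=(x_0,\dots,x_N)$. Indeed, the eliminations take place over $F(x)$, and any two choices are related by an isomorphism of these fields over $F$.

**The perturbation.** By scaling, it suffices to prove $|h(y_i)|\le2A$ when $h$ vanishes on $X_0\cup X_{N+1}$ and has defect at most 1. We construct linear maps $\pi_i:W_i\to\mathbb K(\tau,z)$ such that $\pi_i=\pi_{i-1}$ on $V_{i-1}$ and, for every nonzero $f\in W_i$,

$$\pi_if-h([f])f\quad\text{is zero or has smaller degree than }f. \tag{9}$$

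Start with $\pi_0=0$. Given $\pi_{i-1}$, choose one element $f\in W_i$ for each degree in $\deg W_i\setminus\deg V_{i-1}$, and put $\pi_if=h([f])f$. The chosen elements form a basis of a complement of $V_{i-1}$ in $W_i$.

Every element of $W_i$ is a sum of an element of $V_{i-1}$ and multiples of the chosen elements. The nonzero summands have distinct degrees and each satisfies (9), so their sum does too. Note that $\pi_i1=\pi_iz=0$ for all $i$.

For a number $f$ produced or used in step $i$, put $\dot f=\pi_if$. Similarly, put $\dot a_{N-i}=\pi_ia_{N-i}$. These definitions are consistent, because a number used in a later step belongs to all the intervening spaces $V_i$.

For each operation we now define a function $\dot\delta$. For a nonzero product or quotient, put

$$\dot\delta=\dot f/f-\dot f_1/f_1\mp\dot f_2/f_2,$$

with the upper sign for a product. By (9), $\lim\dot\delta$ is the value of a test at $h$, so $|\lim\dot\delta|\le1$. For all other operations put $\dot\delta=0$.

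Fix numerical values of $\tau>0$ and $z$ at which all these functions are defined and no nonzero intermediate result vanishes. Run the algorithm with coefficients $a_n+t\dot a_n$ and rounding errors $t\dot\delta$. By induction along the program, the derivative of each computed number $f$ at $t=0$ is $\dot f$:

- For sums and differences, this is the linearity of $\pi_i$.
- For nonzero products and quotients, it is the definition of $\dot\delta$.
- For a zero product or quotient, a factor or the numerator is the zero function, and its dot is zero too.

Let $\delta_l$ be the rounding error of operation $l$. The chain rule, applied to the output, gives

$$\dot w-\sum_n\dot a_nz^n=\sum_l\dot\delta_l\,\frac{\partial\tilde w}{\partial\delta_l}\Big|_{\delta=0}.$$

By (4), the modulus of the right side is at most

$$\max_l|\dot\delta_l|\cdot\tau\Big(A\sum_n|x_n|+Z\Big|\sum_nnx_n\Big|\Big).$$

Divide by $\tau$ and take the iterated limit. By (9), $\lim\dot w/w=0$, since $h$ vanishes on $X_{N+1}$. Also $\lim\dot a_n/a_n=h(y_{N-n})$. Hence

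$$\Big|\sum_nx_nh(y_{N-n})\Big|\le A\sum_n|x_n|+Z\Big|\sum_nnx_n\Big|. \tag{10}$$

The algebraically independent vectors $x$ are dense, so (10) holds for every $x\in\mathbb K^{N+1}$. For $n<N$, take $x_n=1$, $x_N=-n/N$ and all other entries zero. The term with $Z$ disappears. Since $h(y_0)=0$, we obtain $|h(y_{N-n})|\le2A$. ∎

The next lemma says that a narrow rigid chain needs many tests. It is proved in the appendix.

**Lemma 4.** *Let $A,C\ge1$, $0\le p\le\log^*N$ and $r=2p+3$. If a $2A$-rigid chain of length $N$ and width $r$ has at most $(C+1)N$ tests, then $\log^{(p)}N\le2^{13r^2}CA^r$.*

Lemmas 3 and 4 together give the main result.

**Theorem 2.** *Let $A,C\ge1$, $0\le Z<\infty$ and $0\le p\le\log^*N$. Suppose that a one-pass algorithm is $(A,Z)$-stable in the model (2), has memory $2p+1$, and uses at most $CN$ multiplications and divisions. Then*

$$C\,A^{2p+3}\ \ge\ 2^{-13(2p+3)^2}\log^{(p)}N.$$

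The proof perturbs only multiplications and divisions. The theorem therefore holds even if additions and subtractions are exact.

**Corollary.** *For one-pass algorithms in the model (2), the following hold as $N\to\infty$.*

*(a) Fix $p\ge1$, $A\ge50$ and $Z\ge2$. The least cost of an $(A,Z)$-stable algorithm with memory $2p+1$ is $\Theta(N\log^{(p)}N)$.*

*(b) Fix $A\ge50$, $Z\ge2$ and $C\ge30$. The least memory $M$ of an $(A,Z)$-stable algorithm of cost at most $CN$ satisfies*

$$2\log^*N-2\log^*\log^*N-O(1)\le M\le2\log^*N+1.$$

*(c) Fix $p\ge1$, $Z\ge2$ and $C\ge26$. With memory $2p+2$ and cost at most $CN$, the infimum of the attainable constants $A$ is $O(\log^{(p)}N)$ and $\Omega\big((\log^{(p+1)}N)^{1/(2p+5)}\big)$.*

*Proof.* Part (a) follows from variant I and Theorem 2. Part (c) follows from variant II and Theorem 2 with $p+1$ in place of $p$.

The upper bound in (b) is variant I with $p=\log^*N$. For the lower bound, apply Theorem 2 with $p=\lfloor M/2\rfloor\le\log^*N$ and $r=2p+3$. This gives

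$$\log^*N\le p+\log^*\big(2^{13r^2}CA^r\big)\le M/2+\log^*\log^*N+O(1).\qquad∎$$

**Remark 1.** Goertzel's algorithm also uses $\operatorname{Re}z$ and $\operatorname{Im}z$. Theorem 2 remains true if these are allowed as operands. In Lemma 3, let $z$ tend to infinity along a horizontal line on which no divisor vanishes identically. On that line both operands belong to $\operatorname{span}(1,z)$.

**Remark 2.** The proof uses large $|z|$, and we do not claim the bound for every algorithm that is stable only on the unit circle. It does hold there for homogeneous algorithms, such as Horner's rule, PEMA with Horner's rule, and Algorithm 2. By this we mean that only quantities of equal weight are added, where $z$, $a_n$ and constants have weights $1$, $-n$ and $0$. The computed result and both sides of (4) are then invariant under $(a_n,z)\mapsto(\lambda^{-n}a_n,\lambda z)$. Stability at one nonzero $z$ therefore implies stability at all of them.

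Table 1: Memory, cost and the constant $A_N$. In all cases $Z_N=O(1)$.

| Algorithm | Memory | Cost | $A_N$ |
|---|---|---|---|
| Horner | $1$ | $2N$ | $O(N)$ |
| Goertzel | $O(1)$ | $O(N)$ | $O(N^2)$ |
| PEMA(Horner), $p+1$ levels | $2p+1$ | $O(N)$ | $O(pN^{1/(p+1)})$ |
| PEMA(Horner), $s=2$ | $O(\log N)$ | $O(N)$ | $O(\log N)$ |
| Variant I | $2p+1$ | $(4\log^{(p)}N+26)N$ | $50$ |
| Variant II | $2p+2$ | $26N$ | $50+5\log^{(p)}N$ |
| Variant I, $p=\log^*N$ | $2\log^*N+1$ | $30N$ | $50$ |

## Appendix. The length of a rigid chain

On a stretch where all tests vanish, $h(y_i)$ is an affine function of $i$. We shall change its value or its slope a little at many places. Two new relations among the variables of $P_i$ are needed to prevent both changes, and the width limits the number of scales on which this can happen.

We begin with a form of Cramer's rule. A *solution* of a set of tests is an assignment on which they all vanish.

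**Lemma 5.** *Consider at most $m$ tests, a variable $y$ and a set $S$ of variables. Put $H=3^m$. At least one of the following holds.*

*(a) Some solution has $h(y)=1$, vanishes on $S$, and has all its values in $[-H,H]$.*

*(b) There are integers $c\ne0$ and $c_v$, all in $[-H,H]$, such that every solution satisfies $c\,h(y)=\sum_{v\in S}c_vh(v)$.*

*Proof.* If $y\in S$, then (b) is trivial, so let $y\notin S$. Take the matrix $T$ of a maximal independent set of the tests. Its minors are integers of modulus at most $H$. Select a basis of its columns greedily, considering first the variables outside $S\cup\{y\}$, then $y$, and then $S$.

If $y$ is not selected, its column is a combination of selected columns outside $S$. The coefficients are ratios of minors, which gives (a).

If $y$ is selected, let $T_0$ be the matrix of selected columns. The row of $\operatorname{adj}(T_0)T$ corresponding to $y$ consists of minors of $T$, up to sign. It is nonzero at $y$ and zero outside $S\cup\{y\}$, which gives (b). ∎

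*Proof of Lemma 4.* Put $B=\lceil2A\rceil$ and $K=\lceil C\rceil+1$. Define an increasing sequence of integers by $\ell_0=0$ and

$$H_j=3^{2rK\ell_j},\qquad G_j=2^{17}r^6B\,(3H_j)^{r+1},\qquad\ell_{j+1}=G_j^{\,r}. \tag{11}$$

We suppose that $N\ge2\ell_{p+1}$ and derive a contradiction in Steps 1–4.

**Step 1. Choice of a scale.** Let $U(i,\ell)\subset\mathbb R^{P_i}$ consist of the restrictions to $P_i$ of the solutions of the tests of steps $i+1,\dots,i+\ell$. These spaces decrease as $\ell$ grows. They contain the independent restrictions of $d$ and $d'$, so their dimensions lie between 2 and $r$.

Since $r-2<2(p+1)$, for each integer $i\in[0,N/2]$ there is $j\le p$ with

$$\dim U(i,\ell_j)-\dim U(i,\ell_{j+1})\le1. \tag{12}$$

Fix a $j$ that serves at least $N/r$ indices $i$, and keep only those indices. Write $H=H_j$ and $G=G_j$.

A given test belongs to steps $i+1,\dots,i+\ell_j$ for at most $\ell_j$ values of $i$. So at most $N/(2r)$ indices have more than $2rK\ell_j$ tests in these steps. Discard them. At least $N/(2r)$ indices remain, and for each of them Lemma 5 applies to these tests with the bound $H$.

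**Step 2. Choice of indices.** For a remaining $i$, the $r+1$ sets $P_i\cap P_{i+G^k}$, $0\le k\le r$, are nested. They contain $\omega$ and have at most $r$ elements, so two consecutive ones coincide. Hence there are $\lambda=G^k$ and $\Lambda=G\lambda\le\ell_{j+1}$ such that

$$S_i:=P_i\cap P_{i+\lambda}=P_i\cap P_{i+\Lambda}$$

for at least $N/(2r^2)$ of the remaining indices.

The interval $[0,N/2]$ is covered by at most $N/\Lambda$ blocks $[e-\Lambda,e)$, with $e\le N$ a multiple of $\Lambda$. Fix a block containing at least $\Lambda/(2r^2)$ of these indices. Each of them satisfies $i<e\le i+\Lambda$, and therefore $S_i\subset P_e$.

Apply Lemma 5 with $y=y_i$ and $S=S_i$. If (b) holds, then evaluation at the solution $d$ gives

$$d(y_i)=c^{-1}\sum_{v\in P_e}c_vd(v)$$

with integers $c,c_v\in[-H,H]$. The numbers $d(y_i)$ are distinct, so this happens for at most $(3H)^{r+1}\le\Lambda/(4r^2)$ indices. Discard those, and keep the most frequent residue class modulo $\lambda$ among the rest. We obtain a set $I\subset[e-\Lambda,e)$ with

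$$G/(4r^2)\le|I|\le G.$$

Its elements are at least $\lambda$ apart, and alternative (a) holds for each of them.

**Step 3. Assignments of small defect.** For $i\in I$, alternative (a) gives $\phi_i\in U(i,\ell_j)$ with

$$\phi_i(y_i)=1,\qquad\phi_i|_{S_i}=0,\qquad\|\phi_i\|_\infty\le H.$$

In particular $\phi_i(\omega)=0$. Apply Lemma 5 again, with $y=\omega$ and $S=\emptyset$. Alternative (b) is excluded by $d(\omega)=1$. After subtracting a multiple of $\phi_i$, we get $\psi_i\in U(i,\ell_j)$ with

$$\psi_i(\omega)=1,\qquad\psi_i(y_i)=0,\qquad\|\psi_i\|_\infty\le2H^2.$$

By (12), some nontrivial combination $\alpha_i\phi_i+\beta_i\psi_i$ lies in $U(i,\ell_{j+1})$. It therefore extends to a solution $h_i$ of the tests of steps $i+1,\dots,e$. For $i\le t\le e$ we have

$$h_i(y_t)=F_i(t),\qquad\text{where }F_i(t):=\alpha_i+\beta_i(t-i).$$

For an affine function, let $\|\cdot\|$ denote its maximum modulus on $[e-\Lambda,e]$. Normalize $h_i$ so that $\|F_i\|=1$. Then $|\alpha_i|\le1$ and $|\beta_i|\le2/\Lambda$.

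If a variable $v$ lies in $P_i\cap P_{i'}$ with $i<i'$ in $I$, then $v\in S_i$ and so $\phi_i(v)=0$. Thus $\phi_i(v)\ne0$ for at most one $i\in I$. For every variable $v$, it follows that

$$\sum_{i\in I:\ v\in P_i}|h_i(v)|\le H+G\cdot\frac2\Lambda\cdot2H^2\le5H^2. \tag{13}$$

Let $g_i$ equal $h_i$ on $(X_{i+1}\cup\dots\cup X_e)\setminus P_i$, and let it be zero elsewhere. Then $g_i$ vanishes on $X_0,\dots,X_i$. Consider any combination

$$g=\sum_{i\in I}\gamma_ig_i\qquad\text{with}\quad|\gamma_i|\le1,\quad g|_{P_e}=0. \tag{14}$$

It vanishes on $X_0$ and on every $X_t$ with $t>e$.

Take a test of step $t\le e$. If $t\le i$, its value at $g_i$ is zero. If $t>i$, its value at $h_i$ is zero, and passing from $h_i$ to $g_i$ only deletes the variables in $P_i$. By (13), the defect of $g$ is at most $15H^2$. Rigidity now gives $|g(y_t)|\le15BH^2$.

For $t\le e$, the sum $\sum_{i\le t}\gamma_iF_i(t)$ differs from $g(y_t)$ only by the terms with $y_t\in P_i$. Using (13) once more, we obtain

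$$\Big|\sum_{i\in I,\ i\le t}\gamma_iF_i(t)\Big|\le20BH^2\qquad(0\le t\le e). \tag{15}$$

**Step 4. Choice of the coefficients.** Put $m=G/(16r^3)$, which is an integer greater than 1. Since $|I|\ge4rm$, we can form $2r+2$ successive groups of $m$ elements of $I$. Put $\gamma_i=0$ outside the $r+1$ odd-numbered groups.

Each $F_i$ has modulus 1 at an endpoint of $[e-\Lambda,e]$. In each odd-numbered group we can therefore choose signs so that $\|\sum\pm F_i\|\ge m/2$. Let $\gamma_i$ be the chosen sign times a factor common to the group.

The condition $g|_{P_e}=0$ consists of at most $r$ homogeneous linear equations in these $r+1$ factors. Choose a solution whose largest modulus is 1. Then (14) holds, and hence so does (15).

Let $\Psi_J$ be the sum of $\gamma_iF_i$ over the first $J$ odd-numbered groups, with $\Psi_0=0$. For $J\ge1$, (15) bounds the affine function $\Psi_J$ by $20BH^2$ at the first and last index of the following even-numbered group. These indices are at least $(m-1)\lambda\ge m\lambda/2$ apart. Lagrange's interpolation formula gives

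$$\|\Psi_J\|\le20BH^2\cdot\frac{2\Lambda}{m\lambda/2}=\frac{80BH^2G}{m}.$$

For a group whose factor has modulus 1, we get

$$m/2\le\|\Psi_J-\Psi_{J-1}\|\le160BH^2G/m.$$

Substituting $m=G/(16r^3)$ yields $G\le81920\,r^6BH^2$, which contradicts (11). Therefore $N<2\ell_{p+1}$.

**Step 5. The final estimate.** Since $r\ge3$, (11) gives

$$\ell_{j+1}=\ell_1\,3^{2r^2(r+1)K\ell_j}\le\ell_1\,2^{5r^3K\ell_j}.$$

Put $n_j=10r^3K\ell_j$. For $j\ge1$ we have $n_1\le n_j\le2^{n_j/2}$, and so $n_{j+1}\le n_12^{n_j/2}\le2^{n_j}$. Finally, $N<n_{p+1}$, $K\le3C$ and $B\le3A$. Hence

$$\log^{(p)}N\le n_1\le30r^3\big(2^{17}r^63^{r+2}\big)^rCA^r\le2^{13r^2}CA^r.\qquad∎$$
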